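# Optimal All-To-All Broadcast Without Symmetry: Well-Connected Networks Of Large Degree And Random Regular Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—In an all-to-all broadcast, each of the $N$ nodes of a network sends one indivisible piece of data to all the others. If a link carries one piece per step, a network of degree $d$ needs at least $\lceil (N-1)/d\rceil$ steps. The classical constructions that attain this bound rely on symmetry. This paper proves that almost every $d$-regular network attains it, for $3\le d\le N/2$. It also determines the exact broadcast time of every network that has large degrees within a factor 2 of each other, expanding neighbourhoods and no small nontrivial cut. In such a network, the only obstruction to using all the links until the last step is a matching condition at the second step. It follows that the bound is attained by every connected vertex-transitive network of large degree $d$ in which two nodes share at most $d/(C\ln d)$ neighbours, where $C$ is an absolute constant.

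## I. INTRODUCTION

The processors of a distributed-memory machine cooperate by exchanging messages, and collective operations put the heaviest demand on their network. One such operation is all-to-all broadcast, also called gossiping or allgather, in which every node must learn the data of every other node. It is used in linear algebra, in agreement protocols and in distributed learning.

Jung and Sakho [1] ask which tori admit an optimal all-to-all broadcast of atomic data. Their criteria are that nothing is received twice, that link loads are balanced and that routes are shortest paths. The first two criteria determine the transfer time. When they hold in a $d$-regular network with $N$ nodes, this time is $(N-1)/d$, up to rounding.

The underlying question is which networks allow this. The requirement is severe. If $d$ divides $N-1$, every link must bring a new piece to its receiver at every step, and one idle link at one step is already too much. The usual method is to build one very regular broadcast tree and to translate it by a group.

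This paper shows that the group is not needed. It proves three results.

- Let the degrees lie between $\delta$ and $2\delta$, with $\delta\ge C$ for an absolute constant $C$. Suppose that any $\delta/C$ neighbours of a node have together at least $C\delta\ln\delta$ neighbours, and that every cut with at least $\delta/2$ nodes on each side has at least $C\delta$ edges. Then the broadcast time is given by an exact formula, which involves only $N$ and the balls of radius 2 (Theorem 1).
- For fixed $d\ge3$, the time is $\lceil (N-1)/d\rceil$ in every sufficiently large $d$-regular expander whose balls of radius $30\ln\ln N$ contain at most one cycle (Theorem 2).
- For $3\le d\le N/2$, the time is $\lceil (N-1)/d\rceil$ in almost every $d$-regular network (Theorem 3).

The routes need not be shortest paths. An example will show that they cannot always be.

Section II reviews earlier work and Section III formulates the problem. Section IV collects the mathematical tools. Section V proves the theorems, and Section VI discusses what remains open.

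## II. RELATED WORKS

Earlier results on all-port networks fall into three classes.

The first class gives exact times for structured networks. Bermond, Kodate and Pérennes [2] attain $\lceil (N-1)/d\rceil$ in Cayley graphs with a complete rotation whose fixed points form an independent, non-separating set. These include hypercubes, star graphs and tori with equal sides. Zhou [3] extends the method to other groups of automorphisms, and Thomson and Zhou [4] treat circulants. Faber [5] obtains the same time for Cayley graphs with a "regular order". He asks what happens in general vertex-transitive graphs, where translating a tree no longer works.

The second class lets the data be divided. Zhao et al. [6] give bandwidth-optimal shortest-path schedules for several families, including all tori. With arbitrarily fine division, packings of trees attain the cut bound in general networks [7], [8]. These results do not determine the time for atomic data.

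The third class keeps atomic data and general networks, but loses a logarithmic factor. The distributed algorithm of Chandra et al. [9] takes $O((N\log N)/k)$ steps when the edge connectivity is $k$. Emdin, Guerraoui and Paramonov [10] come within a factor $O(\log N)$ of a lower bound given by cuts in the time-expanded network. To our knowledge, the exact time was not known for random regular networks, nor for a class defined by expansion conditions alone.

Some ideas used below have earlier sources. Broadcasting through connected dominating sets is studied in [11]. Serving an independent, non-separating set last goes back to [2]. Lemma 1 is a form of the standard pipelining argument [12], and routing along random walks in expanders is used in [13]. Our contribution is to combine traffic that runs ahead of schedule with deliveries that are never forwarded, so that every remaining slot is filled.

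## III. PROBLEM DESCRIPTION

This section defines the model and the two classes of networks, and gives the lower bound.

### A. Definitions

*1) Network:* A network $G$ is a connected simple graph with $N$ nodes and minimum degree $\delta$. Each edge consists of two opposite *links*, each directed from its tail to its head. We write $\Gamma(W)$ for the set of nodes adjacent to some node of $W$, and $e(X)$ for the number of edges between $X$ and its complement.

*2) All-to-all broadcast:* Each node starts with one piece. In one step, each link may carry one piece that its tail held at the start of the step. Nodes keep what they receive. $T(G)$ is the least number of steps after which every node can hold every piece. A $d$-regular network is *optimal* if $T(G)=\lceil (N-1)/d\rceil$.

If pieces may be combined and a step costs its largest link load, the least total cost is again $T(G)$, because such a step can be split into unit steps. Start-up costs are not counted.

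*3) Defect:* Let $\nu(v)$ be the size of a maximum matching between the neighbours of $v$ and the nodes at distance 2 from $v$. The defect of $v$ is $\operatorname{def}v=\deg v-\nu(v)$.

*4) Wide network:* $G$ is *$C$-wide* if $\delta\ge C$, all degrees are at most $2\delta$, and:

- (W1) $|\Gamma(W)|\ge C\delta\ln\delta$ whenever $W$ consists of at least $\delta/C$ neighbours of one node;
- (W2) $e(X)\ge C\delta$ whenever $\delta/2\le|X|\le N/2$.

The thresholds do not grow with $N$, so a wide network may be arbitrarily long and need not be an expander.

*5) Tree-like expander:* A regular network is a *tree-like $h$-expander* if $e(X)\ge h|X|$ whenever $|X|\le N/2$, and every ball of radius $30\ln\ln N$ induces a graph with at most one cycle.

### B. Properties

**Proposition 1:** After step $t\ge2$, a node $v$ holds at most $1+t\deg v-\operatorname{def}v$ pieces. Hence, if $G$ is not complete,

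$$T(G)\ \ge\ \max_v T_v,\qquad T_v=\left\lceil\frac{N-1+\operatorname{def}v}{\deg v}\right\rceil. \tag{1}$$

Proof: After two steps, $v$ holds at most its own piece, those of its neighbours and some pieces from distance 2. The latter arrived at step 2 through distinct neighbours, so there are at most $\nu(v)$ of them. Each later step brings at most $\deg v$ pieces. ∎

Neither (W1) nor (W2) can be omitted if (1) is to be an equality. A cut with fewer than $\delta/4$ edges forces $T(G)>2N/\delta$, so (W2) has the right order of magnitude. For (W1), take a ring of $m$ large equal cliques, with consecutive cliques completely joined (compare [5]). It satisfies (W2), and the bound (1) is about $m/3$, but its diameter is $\lfloor m/2\rfloor$.

## IV. MATHEMATICAL FOUNDATIONS

This section states the known results that are used later and proves a pipelining lemma.

### A. Known results

We use Hall's theorem, the Chernoff–Hoeffding bounds and the local lemma [14]. The last says that events of probability at most $p$, each mutually independent of all but $D\ge1$ of the others, can all be avoided if $4pD\le1$.

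**Property 1** (Tutte, Nash-Williams; see [15])**:** A $2m$-edge-connected multigraph has $m$ edge-disjoint spanning trees.

**Property 2** (Király, Lau and Singh [16])**:** Let $x$ be a convex combination of bases of a matroid. Consider a family of subsets, each of $x$-weight at most 1, such that each element lies in at most $D$ of them. Then some base meets each subset in at most $D$ elements.

This is their theorem for upper bounds, with additive error $D-1$. Their algorithm rounds the linear relaxation, so a fractional solution is enough.

**Property 3** (Edmonds; see [15])**:** Give the links nonnegative rational capacities, and fix a node $s$. Suppose that capacity at least 1 enters every nonempty set of nodes avoiding $s$. Then there is a random spanning tree, directed away from $s$, that contains each link with probability at most its capacity.

**Property 4** (see [14], [17])**:** Let $G$ be $d$-regular, and let $\lambda$ be the second largest absolute value of its adjacency eigenvalues.

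a) $|\Gamma(W)|\ge\frac12\min(d^2|W|/\lambda^2,\,N)$ for every $W$.

b) $e(X)\ge(d-\lambda)|X|/2$ if $|X|\le N/2$.

c) If no edge joins $W$ to $J$, then $|W||J|\le(\lambda N/d)^2$.

d) Fix $d$ and $h>0$, and suppose that $e(X)\ge h|X|$ whenever $|X|\le N/2$. Then, for some $\tau=O(\ln N)$, the lazy random walk of length $\tau$ from any node ends at any given node with probability at least $1/(2N)$.

### B. Pipelining in a tree

**Lemma 1:** In a tree, let some nodes, called sources, hold one piece each. At each step, let each link carry a piece that its tail holds and its head lacks, whenever there is one. A node with at least $j$ sources within distance $r$ holds at least $j$ pieces after $r+j$ steps.

Proof: Let $f_a(t)$ be the number of pieces carried by link $a$ in the first $t$ steps. Let $n_a(r)$ count the sources on the tail side of $a$ within distance $r$ of its head. Let $\sigma_a$ be 1 if the tail is a source and 0 otherwise. Then

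$$f_a(t)=\min\Big(f_a(t-1)+1,\ \sigma_a+\sum_b f_b(t-1)\Big),$$

where $b$ ranges over the links entering the tail of $a$, other than the reverse of $a$. Also $n_a(r)=\sigma_a+\sum_b n_b(r-1)$ for $r\ge1$.

Induction on $t$ gives $f_a(t)\ge\min(n_a(r),\,t-r)$ for all $r$, the cases $r=0$ and $t\le r$ being trivial. Take $t=r+j$, sum over the links entering the node, and add its own piece if it is a source. ∎

## V. CHARACTERIZATION OF THE OPTIMALITY

Both constructions follow the same plan. Each piece first travels along a tree that omits some nodes. This traffic leaves many slots idle, but it finishes early. An omitted node obtains the piece from a neighbour and does not have to forward it. Such deliveries can be moved freely, and they fill the idle slots.

### A. Wide networks

Put

$$\kappa=8000,\qquad \eta=\frac1{100\kappa},\qquad q=\kappa\delta,\qquad \ell=\lceil 10(\kappa/\eta)\ln\delta\rceil .$$

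Let $G$ be $C$-wide, where $C$ is sufficiently large in terms of $\kappa$. Then $\delta$ is large, and (W1) gives $N\ge C\delta\ln\delta\ge\ell\delta$.

**Lemma 2:** The neighbours of each node $v$ can be divided into *good* ones and fewer than $\eta\delta$ *bad* ones, so that:

a) each good $w$ has a set $P(v,w)$ of $\ell$ neighbours at distance 2 from $v$, and for fixed $v$ these sets are disjoint;

b) there is a matching from bad neighbours to nodes at distance 2 which becomes a matching of size $\nu(v)$ when each good $w$ is matched to an arbitrary node of $P(v,w)$.

Proof: For a set $W$ of neighbours of $v$, let $\Gamma'(W)$ be the part of $\Gamma(W)$ at distance 2 from $v$. Choose $W_0$ to maximize $\ell|W|-|\Gamma'(W)|$, and call its members bad. The maximum is nonnegative, so

$$|\Gamma(W_0)|\le2\delta\ell+2\delta+1<C\delta\ln\delta .$$

By (W1), $|W_0|<\delta/C\le\eta\delta$.

If $W$ is disjoint from $W_0$, maximality gives $|\Gamma'(W)\setminus\Gamma'(W_0)|\ge\ell|W|$. Hall's theorem then gives the sets $P(v,w)$, all outside $\Gamma'(W_0)$. For b), restrict a maximum matching to $W_0$. ∎

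We now colour the nodes with $q$ colours. Each piece has the colour of its origin, and $S_i$ is the set of nodes of colour $i$. A good neighbour $w$ of $v$ *offers* colour $i$ to $v$ if $P(v,w)$ meets $S_i$.

**Lemma 3:** There is a colouring such that:

a) $N/(2q)\le|S_i|\le2N/q$ for every $i$;

b) no node has more than $\sqrt\delta$ neighbours of one colour;

c) for every $v$ and every set $W$ of at least $\eta\delta$ good neighbours of $v$, the number of colours offered by no member of $W$ is at most the number of good neighbours outside $W$.

Proof: Colour uniformly and independently. Split the nodes arbitrarily into blocks of size between $\ell\delta$ and $2\ell\delta$. To obtain a), require that each colour occur in each block between half and twice its expected number of times. A block fails with probability at most $2q\exp(-\ell/(8\kappa))$.

Condition b) fails at a given node with probability at most $q(2/\kappa)^{\sqrt\delta}$.

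If c) fails at $v$ with $j-1$ good neighbours outside $W$, then $j$ colours are absent from $\ell|W|$ distinct nodes. The probability that c) fails at $v$ is therefore at most

$$\sum_{j\ge1}(2\delta q)^j\exp(-j\ell\eta/\kappa)=O(\delta^{-8}).$$

Each of these events involves $O(\delta^2)$ nodes, and each node is involved in $O(\delta^2)$ events. The local lemma applies. ∎

**Lemma 4:** For every node $v$:

a) each colour can be *assigned* to a good neighbour that offers it, with at most $2\kappa$ colours per neighbour;

b) given a set $J$ of at most $26\delta$ colours, all but fewer than $\eta\delta$ good neighbours can be given disjoint *lists*, each made of $\kappa/8$ colours outside $J$ that the neighbour offers.

Proof: a) Take a set $I$ of colours, and let $U$ be the set of good neighbours that offer one of them. If at least $\eta\delta$ good neighbours lie outside $U$, Lemma 3c gives $|I|\le|U|$. Otherwise $|U|\ge\delta/2$, so $|I|\le q\le2\kappa|U|$. Hall's theorem applies.

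b) Give the lists greedily. Suppose that at least $\eta\delta$ good neighbours still have none. By Lemma 3c, they offer all but at most $2\delta$ colours. Earlier lists use at most $q/4$ colours. So these neighbours offer at least $q/2$ unused colours outside $J$, and one of them offers at least $\kappa/4$. ∎

At step 1, every node sends its piece to all its neighbours. The next lemma chooses step 2 and one tree for each colour.

**Lemma 5:** Step 2 can be chosen to bring $\nu(v)$ new pieces to every node $v$, and trees $B_1,\dots,B_q$ can be chosen in $G$, so that:

a) $B_i$ contains every node that holds a piece of colour $i$ after step 2;

b) each edge lies in at most 13 trees, and so each node lies in at most $26\delta$ trees;

c) for $j\le|S_i|$, each node of $B_i$ has at least $j$ nodes of $S_i$ within distance $5j$ in $B_i$;

d) for each link $w\to v$, there are at least $\delta/4$ colours $i$ such that $w$ holds a piece of colour $i$ after step 2 and $v\notin B_i$.

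Proof: The construction has three stages.

*Stage 1: forests.* For each $i$ we build a spanning forest $F_i$ of depth at most 2 whose roots are the nodes of $S_i$. By Lemma 3b, each root has at least $\delta-\sqrt\delta$ neighbours outside $S_i$, and each node is adjacent to at most $\sqrt\delta$ roots. Hall's theorem thus gives each root $16\kappa$ children of its own.

Attach every other node of $\Gamma(S_i)\setminus S_i$ to an adjacent root. Attach each remaining node to the neighbour to which it assigned colour $i$ in Lemma 4a. That neighbour has depth 1.

*Stage 2: joining the components.* Let $X$ be a nonempty union of components of $F_i$ with $|X|\le N/2$. If $|X|<\delta/2$, then $e(X)\ge|X|\delta/2\ge8q$. Otherwise $e(X)\ge8q$ by (W2). So contracting the components of $F_i$ in $G$ gives an $8q$-edge-connected multigraph. By Property 1, some convex combination of its spanning trees puts weight at most $1/(4q)$ on each edge.

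Take the direct sum of the graphic matroids of these $q$ multigraphs. Its elements are pairs $(i,f)$, where the edge $f$ joins two components of $F_i$. Consider the following subsets:

- for each edge $f$, all pairs $(i,f)$;
- for each node $u$ and good neighbour $w$, all pairs $(i,f)$ such that $f$ is incident with $u$ and $u$ assigned $i$ to $w$.

Their weights are at most $q/(4q)$ and $2\kappa\cdot2\delta/(4q)=1$ respectively. Each element lies in three subsets. By Property 2, some base meets each subset at most three times.

Let $B_i$ consist of the edges of $F_i$ at the roots, the edges $f$ with $(i,f)$ in the base, and the edges of $F_i$ joining the ends of those edges to their parents. This is a tree containing $S_i\cup\Gamma(S_i)$.

*Stage 3: step 2.* At each node $v$, apply Lemma 4b with $J=\emptyset$. Each neighbour $w$ with a list picks a colour from it, uniformly and independently, and sends the piece of a node of that colour in $P(v,w)$. The other good neighbours send any piece from $P(v,w)$. The bad neighbours follow the matching of Lemma 2b. Thus $v$ receives $\nu(v)$ new pieces.

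If $v\notin B_i$ receives a piece of colour $i$, attach $v$ to $B_i$ as a leaf, through one neighbour that sent it such a piece. That neighbour has depth at most 1 in $F_i$. This gives a).

An edge is used at most twice as an edge at a root, and at most three times as an edge of the base. In each direction, it is used at most three times to attach a node of depth 2 in Stage 2, and at most once in Stage 3. The total is at most $2+3+6+2=13$, which gives b).

Deleting the edges of the base splits $B_i$ into parts, each lying within distance 2 of its root. The roots of adjacent parts are at distance at most 5. Taking $j$ parts that form a connected set containing the given node proves c).

For d), fix a link $w\to v$. The set of trees containing $v$ depends only on the picks made on links entering $v$. Condition on these picks. The node $w$ receives between $\delta/2$ and $2\delta$ independent picks, all of distinct colours. The expected number of picks whose tree contains $v$ is at most $26\delta/(\kappa/8)<\delta/20$. By Hoeffding's inequality, this number exceeds $\delta/4$ with probability at most $\exp(-\delta/25)$. This event shares picks with at most $8\delta$ others, so the local lemma gives d). ∎

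From step 3 on, group the steps into phases of 13. By Lemma 5b, each tree $B_i$ can perform in each phase one step of the process of Lemma 1, with sources $S_i$. Omit the transmissions of pieces that the receiver already held after step 2. We call the result the *tree traffic*.

By Lemmas 1 and 5c, each node of $B_i$ holds at least $\min(j,|S_i|)$ pieces of colour $i$ after step $2+78j$. Put $t^*=200N/q$. By Lemma 3a, the tree traffic ends before step $t^*$.

Suppose that $w$ holds a piece of colour $i$ after step 2. We have $\max(1,\lfloor(t-3)/78\rfloor)\ge t/200$. So, at the start of step $t\ge3$, $w$ holds at least $\min(t/200,|S_i|)$ pieces of colour $i$. In particular, of this colour it holds

$$\begin{cases}\text{at least } t/400\text{ pieces}&\text{if }t\le t^*,\\ \text{at least } t/(4\kappa)\text{ pieces}&\text{if }t\le 2N/\delta,\\ \text{all the pieces}&\text{if }t>t^*.\end{cases}\tag{2}$$

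Fix a node $v$. A *slot* is a pair $(w,t)$, where $w$ is a neighbour of $v$ and $3\le t\le T_v$. Discard fewer than $\deg v$ slots of step $T_v$, so that there are as many slots as pieces missing at $v$ after step 2.

Call a slot *free* if the tree traffic does not use it. Call a colour $i$, and its pieces, *free* if $v\notin B_i$. By Lemma 5a, the free pieces are exactly those that $v$ has yet to be sent. They are therefore as numerous as the free slots. Since $T_v\ge(N-1)/(2\delta)$ and $N/\delta$ is large,

$$t^*+1+2N/q\ \le\ T_v\ \le\ 2N/\delta. \tag{3}$$

**Lemma 6:** The free slots can be matched bijectively to the free pieces so that the piece matched to $(w,t)$ reaches $w$ before step $t$, through steps 1 and 2 or the tree traffic.

Proof: Let $Z$ be a set of free slots, and let $A$ be the set of free pieces usable in at least one of them. We verify Hall's condition $|A|\ge|Z|$. Let $t_w$ be the last step at which $w$ has a slot in $Z$, with $t_w=0$ if it has none. Then $|Z|\le\sum_w t_w$. Call a good neighbour *late* if $t_w>t^*$.

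*Case 1:* At least $\eta\delta$ neighbours are late. Let $m$ be the number of good neighbours that are not late. By Lemma 3c and (2), $A$ contains all the free pieces except those of at most $m$ colours. So at most $2mN/q$ free pieces lie outside $A$.

By (3), each of these $m$ neighbours has at least $2N/q$ slots after $t^*$. These slots are free and lie outside $Z$. Hence $|A|\ge|Z|$.

*Case 2:* Fewer than $\eta\delta$ neighbours are late. Apply Lemma 4b, taking for $J$ the colours that are not free. Call a neighbour *exceptional* if it is bad, late or without a list. There are fewer than $3\eta\delta$ such neighbours.

The other neighbours have disjoint lists of 1000 free colours, and $t_w\le t^*$. By (2),

$$|A|\ \ge\sum_{w\text{ not exceptional}}\frac{1000\,t_w}{400}\ \ge\ 2\sum_{w\text{ not exceptional}}t_w .$$

Let $t$ be the largest value of $t_w$ at an exceptional neighbour, if there is one. Apply Lemma 5d, (2) and (3) to that neighbour:

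$$|A|\ \ge\ \frac\delta4\cdot\frac t{4\kappa}\ \ge\ 6\eta\delta t\ \ge\ 2\sum_{w\text{ exceptional}}t_w .$$

Averaging the two inequalities gives $|A|\ge|Z|$. ∎

The matchings of different nodes use different links, and none relies on a piece delivered by another. They can therefore be executed together. With Proposition 1, this proves the following.

**Theorem 1:** There is an absolute constant $C$ with the following property. Every $C$-wide network has an all-to-all broadcast in which no piece is received twice and each node $v$ holds exactly $\min(N,\ 1+t\deg v-\operatorname{def}v)$ pieces after each step $t\ge2$. Consequently,

$$T(G)=\max_v\left\lceil\frac{N-1+\operatorname{def}v}{\deg v}\right\rceil .$$

In particular, a $d$-regular $C$-wide network is optimal if and only if every defect is at most $d\lceil (N-1)/d\rceil-(N-1)$.

Thus one broadcast maximizes the number of pieces held by every node at every time.

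### B. Networks of fixed degree

Fix $d\ge3$ and $h>0$. Let $G$ be a $d$-regular tree-like $h$-expander with $N$ large. Implied constants may depend on $d$ and $h$. Put

$$L=\lceil\ln N\rceil,\qquad t_0=L^6,\qquad r=\lceil20\ln\ln N\rceil .$$

The first task is to build a reserve on the links while keeping all of them busy.

**Lemma 7:** The first $t_0$ steps can bring $d$ new pieces per step to every node, in such a way that afterwards the tail of each link holds at least $t_0$ pieces that its head lacks. When $d=3$, the links of triangles are excepted from this last property.

Proof: Call an edge, and its links, *special* if it lies on a cycle of length at most $2r$. Each node lies on at most one such cycle. Call a walk *admissible* if it never backtracks and never uses two special edges in succession.

We claim that distinct admissible walks of length at most $r$ ending at $v$ have distinct origins. Otherwise their union contains a cycle $Q$ of length at most $2r$. It is the only cycle in the ball of radius $r+1$ around $v$. Inside this ball, a walk that leaves $Q$ cannot return without backtracking. So each admissible walk uses at most one edge of $Q$, and two walks cannot cover $Q$. This proves the claim.

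Give each link $a$ two *feeders*, that is, two links $b$ such that $b$ followed by $a$ is admissible. This is possible unless $d=3$ and $a$ is special. In that case $a$ has a single feeder, which is not special. Use the following rules.

- At step 1, each link carries the piece of its tail.
- A link with two feeders carries, at steps $2t$ and $2t+1$, the pieces that its first and second feeders carried at step $t$.
- A link with one feeder carries, at step $t+1$, the piece that its feeder carried at step $t$.

A piece arriving at step $t\le2t_0$ has followed an admissible walk of length at most $2\log_2t+2\le r$. The walk determines $t$. By the claim, these rules deliver only new pieces, each once, during $2t_0$ steps.

Stop after $t_0$ steps. On a link with two feeders, the $t_0$ pieces due in the next $t_0$ steps are held by the tail and not by the head.

It remains to consider a link $w\to v$ with one feeder, lying on a cycle $Q$ of length between 4 and $2r$. Let $u\to w$ precede it on $Q$. The $t_0$ pieces carried by $u\to w$ originate at $u$ or in the tree hanging from $u$. Within the ball, they need at least two edges of $Q$ to reach $v$. So $v$ holds none of them. ∎

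When $d=3$, the links of each triangle keep the one-feeder rule throughout the broadcast. A triangle then acts as a single node of degree 3. It starts with three pieces and holds $3+3t_0$ after step $t_0$, which is two more than each of its members. A piece that enters it at step $t$ is held by all its members after step $t+1$, and can be sent out from step $t+2$ on.

Let $G'$ be obtained by contracting the triangles if $d=3$, and let $G'=G$ otherwise. Let $N'$ be its number of nodes. The condition on balls shows that $G'$ is simple and $d$-regular, that it has no triangle if $d=3$, and that its connected subgraphs of bounded size have at most one cycle. It still satisfies $e(X)\ge h|X|$ for $|X|\le N'/2$. Moreover,

$$e(X)\ge d+1\quad\text{in }G'\text{ whenever }2\le|X|\le N'-2. \tag{4}$$

Indeed, the smaller side of a cut violating (4) would have at most $d/h$ nodes. Consider a component of this side, with $m$ nodes. If $m=1$, it sends out $d$ edges. If it is a tree with $m\ge2$, it sends out $(d-2)m+2\ge d+1$ edges. If it has one cycle, it sends out $(d-2)m\ge d+1$ edges. Summing over the components proves (4).

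**Lemma 8:** There is a constant $c>0$ such that each piece can be given a random tree in $G'$, directed away from its origin, with the following properties:

a) its depth is at most $H=2L^2$;

b) the nodes that it omits form an independent set;

c) the expected number of trees containing any given link is at most $(1-c+o(1))N/d$.

Proof: Fix an even integer $R>2d/h$. Divide the nodes greedily into $\chi=O(1)$ groups, so that the nodes of a group are at mutual distance more than $R$.

Deleting any subset of a group leaves $G'$ connected. Suppose otherwise, and let $X$ be a component of what remains with $|X|\le N'/2$. Let $Y$ be the set of deleted nodes adjacent to $X$. Every cut has at least $d$ edges, so $G'$ has no cut node and $|Y|\ge2$. Each $y\in Y$ is joined through $X$ to another node of $Y$. Hence $X$ contains $R/2$ nodes within distance $R/2$ of $y$, and these sets are disjoint for different $y$. This gives $e(X)\le d|Y|\le2d|X|/R<h|X|$, a contradiction.

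Fix a piece with origin $s$. For each group, choose a tree directed away from $s$ that omits exactly the nodes of that group other than $s$. Let $p(a)$ be the fraction of these $\chi$ trees that contain link $a$. The values $p(a)$ on the links entering a node $v\ne s$ sum to $1-1/\chi$.

Put $\beta=1/(2d^2)$ and $c=\beta/\chi$. Let $z(a)=1$ on the links leaving $s$. On the other links, let

$$z(a)=\frac{1-c}d-\beta p(a)\ \ge\ \frac{1-\beta}{d+1}.$$

Every nonempty set avoiding $s$ is entered by total capacity at least $1-\beta$. This is clear if a link from $s$ enters it. Otherwise, a single node receives $1-c-\beta(1-1/\chi)=1-\beta$, and a larger set is covered by (4).

With probability $1-\beta$, use the random tree given by Property 3 for the capacities $z/(1-\beta)$. With probability $\beta$, use one of the $\chi$ trees, chosen uniformly. The result satisfies b), and it contains each link not leaving $s$ with probability at most $(1-c)/d$.

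It remains to reduce the depth. Choose a uniform residue modulo $L^2$, and mark the nodes of the tree whose depth has this residue. For each marked node $u$, add the links of a lazy random walk of length $\tau$ from $s$, conditioned to end at $u$, with $\tau$ as in Property 4d. Take a breadth-first tree from $s$ in the resulting directed graph. Its depth is at most $L^2+\tau\le H$, and it still satisfies b).

Unconditioned walks, one from each node, use a given link $\tau/(2d)$ times in expectation. By Property 4d, conditioned walks, one for each ordered pair of nodes, use it at most $N'\tau/d$ times. Each node is the origin of at most three pieces, and is marked for a given piece with probability at most $L^{-2}$. So the added walks contribute $O(N\tau/L^2)=o(N)$ to the expectation in c). The pieces originating at the tail of the link contribute at most 3. ∎

Put $n=\lceil N/L^2\rceil$, $b=N/n$ and $F=\lfloor(1-c/2)b/d\rfloor$. Independently for each piece, draw its tree and a uniform *batch* number in $\{1,\dots,n\}$. Divide the time after step $t_0$ into *frames* of $F$ steps. A piece of batch $j$ is scheduled to cross the links at depth $i$ of its tree during frame $j+i-1$.

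The load of a link in a frame is a sum of independent indicators, with mean at most $(1-c+o(1))b/d$. Since $b\sim L^2$, Chernoff's bound and a union bound let us fix an outcome in which:

- every link has at most $F-1$ scheduled pieces in every frame;
- for every node $v$ of $G'$, every batch contains at least $(1-c/4)b$ pieces that $v$ lacks after step $t_0$.

Place the scheduled transmissions in the first $F-1$ steps of their frames. The last step absorbs the delay in triangles. After frame $j+H$, each piece of batch $j$ is *ready*, meaning that every node of $G'$ either holds it or can obtain it on any incoming link.

At each step, a node of $G'$ first takes the scheduled pieces that are new to it. It then treats its other incoming links in turn. On each, it takes any piece that the tail can send and that it neither holds nor is already receiving.

**Lemma 9:** Such a piece always exists, until the node holds or is receiving every piece.

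Proof: Consider step $t_0+t$. When a link is treated, the node has taken fewer than $dt$ pieces since step $t_0$.

*Case 1:* $t\le L^5$. By Lemma 7, the link had a reserve of at least $t_0-2$ pieces after step $t_0$. The subtraction allows for a head that is a triangle. Since $t_0-2>dt$, one piece of the reserve remains.

*Case 2:* $t>L^5$. If all batches are ready, any missing piece will do. Otherwise, the number of ready batches is at least $\lfloor(t-1)/F\rfloor-H=(1-o(1))t/F$, because $FH=O(L^4)$. These batches contain at least

$$(1-o(1))\,\frac{1-c/4}{1-c/2}\,dt\ >\ dt$$

pieces that the node lacked after step $t_0$. One of them has not been taken, and the link can supply it. ∎

Every node of $G'$ thus receives $d$ new pieces per step until its last step. An uncontracted node finishes at step $\lceil (N-1)/d\rceil$.

A triangle finishes at step $\lceil (N-3)/3\rceil$, and its members finish by step $\lceil N/3\rceil$. This equals $\lceil (N-1)/3\rceil$ unless $N\equiv1\pmod3$. In that case the triangle receives a single piece at step $(N-1)/3$. All pieces are ready by step $t_0+(n+H)F\le(1-c/2+o(1))N/3$. So this last piece can be sent on all three incoming links, and it reaches the three members in time. We have proved the following.

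**Theorem 2:** For every $d\ge3$ and $h>0$, every $d$-regular tree-like $h$-expander with sufficiently many nodes is optimal.

### C. Consequences

Let $C$ be the constant of Theorem 1.

**Corollary:** There is an absolute constant $C_1$ such that the following hold for every $d$-regular network $G$ with $d\ge C_1$.

a) If $\lambda\le d/(C_1\sqrt{\ln d})$ and $N\ge C_1d\ln d$, then $G$ is $C$-wide. If it is also $d$-vertex-connected, it is optimal.

b) If $G$ is vertex-transitive and satisfies (W1), it is $C$-wide.

c) If $G$ is vertex-transitive and any two nodes have at most $d/(C_1\ln d)$ common neighbours, it is optimal.

Proof: a) Properties 4a and 4b give (W1) and (W2). Suppose that $\nu(v)<d$. By König's theorem, fewer than $d$ nodes cover all edges between the neighbours of $v$ and the $N-1-d\ge d$ remaining nodes. Deleting them disconnects $G$. So all defects vanish in a $d$-vertex-connected network.

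b) Suppose that $d/2\le|X|\le N/2$ and $e(X)<Cd$. Some node of $X$ has at least $d/2$ neighbours in $X$. Then (W1) gives $|X|+e(X)\ge Cd\ln d$, so $|X|\ge8Cd$.

We now use the averaging argument of Coulhon and Saloff-Coste [18]. Let $V_j$ be the size of a ball of radius $j$, and let $\rho$ be least with $V_\rho\ge2|X|$. Join each ordered pair of nodes at distance at most $\rho$ by a uniformly random shortest path. By transitivity, each node is entered by at most $\rho V_\rho$ paths in expectation. At least $|X|V_\rho/2$ paths start in $X$ and end outside it, and each enters a node of $\Gamma(X)\setminus X$. Hence $e(X)\ge|X|/(2\rho)$.

Along a shortest path from its centre, a ball of radius $\rho-1$ contains at least $(\rho-2)/5$ disjoint balls of radius 2. So $\rho\le2+10|X|/V_2$. By (W1), $V_2\ge40Cd$. Therefore

$$e(X)\ \ge\ \big(4/|X|+20/V_2\big)^{-1}\ \ge\ Cd,$$

a contradiction.

c) Put $\mu=d/(C_1\ln d)$. The Cauchy–Schwarz inequality gives

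$$|\Gamma(W)|\ \ge\ \frac{(d|W|)^2}{d|W|+\mu|W|^2}\ \ge\ \tfrac12\min(d|W|,\ d^2/\mu),$$

which implies (W1). Each neighbour of $v$ has at least $d-1-\mu\ge d/2$ neighbours at distance 2 from $v$. This gives Hall's condition for sets of at most $d/2$ neighbours of $v$, and (W1) gives it for larger sets. So all defects vanish, and b) and Theorem 1 apply. ∎

Part c) answers the question of [5] about the broadcast time for this class, with no Cayley structure and no further condition on $N$. It covers all tori of sufficiently large dimension, whatever their side lengths, since two nodes of a torus share at most two neighbours.

Part b) shows that shortest paths cannot be imposed in Theorem 1. Replace each node of a hypercube of large dimension by two adjacent twins, and each edge by the four edges between the corresponding twins. This network is vertex-transitive, satisfies (W1) and has all defects equal to 1. Hence $T(G)=\lceil N/d\rceil$. With shortest paths, the link from a twin can carry only that twin's piece, so at least $(N-2)/(d-1)$ steps are needed.

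**Theorem 3:** Let $3\le d=d(N)\le N/2$, with $dN$ even. With probability tending to 1 as $N\to\infty$, a uniformly random $d$-regular graph on $N$ nodes satisfies $T(G)=\lceil (N-1)/d\rceil$.

Proof: Each of the following holds with probability tending to 1.

- For fixed $d$, $e(X)\ge h|X|$ for all $|X|\le N/2$ and some $h=h(d)>0$ [19]. Also, each ball of radius $\lfloor\frac15\log_{d-1}N\rfloor$ has at most one cycle [20].
- $\lambda\le\alpha\sqrt d$ for an absolute constant $\alpha$ [21], [22].
- For $d\le N^{0.9}$, the graph is $d$-vertex-connected [23].
- For $d>N^{0.9}$, any two nodes have $(1+o(1))d^2/N$ common neighbours [24].

Part a) of the Corollary settles $d_0\le d\le N^{0.9}$, for a suitable constant $d_0$. Theorem 2 settles the finitely many smaller degrees.

Let $d>N^{0.9}$. Fix $v$, and let $M$ be the set of the $N-1-d$ other nodes not adjacent to it. It suffices to assign each node of $M$ to an adjacent neighbour of $v$, with at most $\lceil|M|/d\rceil$ nodes per neighbour. The neighbours then forward these pieces after step 1.

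If Hall's condition fails, there are a set $W$ of neighbours of $v$ and a set $J\subseteq M$, joined by no edge, with $|W|/d+|J|/|M|>1$. Both sets are nonempty. A node of $W$ has at least $d/3$ neighbours in $M\setminus J$, so $|W|>d^2/(3N)$. A node of $J$ is adjacent to at least $d^2/(2N)$ neighbours of $v$ outside $W$, so $|J|>d|M|/(2N)\ge d/5$. Thus $|W||J|>N^{1.7}/15$, whereas Property 4c gives $|W||J|=O(N^{1.1})$. ∎

## VI. CONCLUSION

An all-to-all broadcast of atomic data with no duplicates and with every link busy until the last step does not require symmetry. The optimal time is attained by almost every regular network of degree between 3 and $N/2$. In wide networks, the exact time is obtained from $N$ and one maximum matching per node.

The constants in Theorems 1 and 2 are large and have not been optimized, so these theorems do not settle particular small machines. The number of start-ups, when pieces can be combined, has not been minimized either.

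Three questions remain open. The first is whether the factor $\ln\delta$ can be removed from (W1). The second is whether $C\delta$ can be lowered to about $\delta$ in (W2). The third is whether $d$-vertex-connectivity can replace the condition on cycles in Theorem 2.
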